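# WEAK CONVERGENCE OF RANDOM WALK METROPOLIS ALGORITHMS ACROSS THE PHASES OF A SEMICONCAVE STATIONARY TARGET

Claude

*Autonomous unpublished manuscript*

We study the random walk Metropolis algorithm, started in equilibrium with proposal variance $l^2/n$, when the target is the $n$-site marginal of a stationary random field that need not be ergodic. The only hypothesis is one upper bound on the Hessians of all the negative log marginal densities. No independence, mixing or parametric structure is assumed, and any stationary field plus Gaussian white noise qualifies.

We prove that on the time scale $n^2$ the empirical averages of the chain converge weakly to those of a reversible diffusion on the space of ergodic components, or phases. Its Dirichlet form is the relaxation of an explicit expression: a squared transport gradient with a rank-one correction along the score. The limit can be constant, finite-dimensional or infinite-dimensional. For exchangeable targets it is a diffusion of Wasserstein type, reversible for the de Finetti measure.

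Every nonergodic target in the class has relaxation time at least of order $n^2$. That order suffices from a warm start if the phases satisfy a uniform Poincaré inequality and the limit has a spectral gap. In each phase, the speed of the limit is greatest at an acceptance rate between 0.234 and 0.355.

*AMS subject classifications.* Primary 60F17; secondary 60J22, 60J46, 60G10.
*Key words and phrases.* Metropolis algorithm, optimal scaling, ergodic decomposition, de Finetti measure, Dirichlet form, Wasserstein diffusion.

## 1. Introduction.

Roberts, Gelman and Gilks (1997) showed that, for a product target in $n$ dimensions, each coordinate of the random walk Metropolis algorithm follows a Langevin diffusion on the time scale $n$. In their last section they turn to the marginals of a general law on sequences, and single out triviality of the tail $\sigma$-algebra as the dividing condition. For an exchangeable target they predict that the de Finetti parameter stays frozen on that time scale, so that the chain explores only one phase. This leaves open how the chain travels between phases, how long it takes, and how it should be tuned.

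Most later work stays on the time scale $n$. This includes the limits of Breyer and Roberts (2000) for Gibbs fields, Bédard (2019) for hierarchical models, and Yang, Roberts and Rosenthal (2020) for more general dependent targets. It also includes the gap bounds of Andrieu, Lee, Power and Wang (2024) for strongly log-concave targets. The closest result to ours is that of Kamatani (2020). He found the rate $n^2$ for heavy-tailed scale mixtures of the standard Gaussian, where the slow variable is the radius. We identify the motion on the time scale $n^2$ for an arbitrary family of phases, with arbitrary dependence inside each phase.

Let $\pi$ be a probability measure on $\Omega=\mathbb R^{\mathbb Z^d}$ that is invariant under the shifts $(\tau_i\omega)_j=\omega_{i+j}$. We make one assumption.

**(A)** There is $L<\infty$ such that, for every finite $\Lambda\subset\mathbb Z^d$, the marginal of $\pi$ on $\mathbb R^\Lambda$ has a positive density $e^{-U_\Lambda}$ with $U_\Lambda(x)-L|x|^2/2$ concave.

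By Hölder's inequality, (A) is preserved by arbitrary mixtures with a common $L$. It therefore holds for:

- mixtures of i.i.d. laws with $(-\log f)''\le L$;
- stationary Gibbs fields whose finite-volume conditional energies have Hessian at most $L$;
- any stationary field plus independent $N(0,1/L)$ white noise.

Let $\Lambda_n=\{1,\dots,n^{1/d}\}^d$, with $n$ running through the $d$th powers, and let $\pi_n=e^{-U_n}dx$ be the marginal on $\Lambda_n$. For $d=1$ these form a projective family, as in Roberts, Gelman and Gilks (1997). Fix $l>0$ and put $\sigma=l/\sqrt n$. From $x$, the algorithm proposes $y=x+\sigma Z$ with $Z$ standard normal. It accepts with probability $\alpha(U_n(y)-U_n(x))$, where $\alpha(t)=1\wedge e^{-t}$. We write $P_n$ for its kernel and $(\mathbf X^n_k)$ for the chain with $\mathbf X^n_0\sim\pi_n$.

Let $\mathcal I$ be the shift-invariant $\sigma$-algebra. The *phase* $\mu$ is the conditional law of $\omega$ given $\mathcal I$. It is almost surely ergodic, and we call its law $Q$. We identify $L^2(Q)$ with $L^2(\mathcal I)$, and regard it and $L^2(\pi_n)$ as subspaces of $L^2(\pi)$. Write $\langle G,G'\rangle_\mu=\mu(GG')$.

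Let $\mathcal D$ be the set of smooth functions of finitely many coordinates that are bounded together with all their derivatives. For $g\in\mathcal D$, let
$$\bar g_n(x)=\frac1n\sum_i g\circ\tau_i ,$$
summing over those $i\in\Lambda_n$ for which the term involves only coordinates in $\Lambda_n$. By the ergodic theorem, $\bar g_n\to\mu(g)$ in $L^2(\pi)$.

We shall see that the *score* $s=\lim_{\Lambda\uparrow\mathbb Z^d}\partial_0U_\Lambda$ exists in $L^2(\pi)$. The Fisher information of the phase is $I=I(\mu)=\|s\|_\mu^2$. With $\mathsf N$ standard normal and $\Phi$ its distribution function, put
$$a(r)=2\Phi(-r/2),\qquad b(r)=2\,\mathbb E\big[(\mathsf N-r/2)_+^2\big].$$
Then $0<b(r)<a(r)<1$ for $r>0$. Unless an argument is shown, $a$ and $b$ are evaluated at $r=l\sqrt{I(\mu)}$. Define
$$\Gamma_\mu(G)=l^2\left[a\,\|G\|_\mu^2-(a-b)\frac{\langle G,s\rangle_\mu^2}{I}\right].\tag{1.1}$$

A *cylinder function* of the phase is $F(\mu)=\varphi(\mu(g_1),\dots,\mu(g_k))$ with $\varphi\in C^1$ and $g_j\in\mathcal D$. Its gradient is
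$$DF=\sum_j\partial_j\varphi\;Dg_j\in L^2(\pi),\qquad\text{where}\quad Dg=\sum_i(\partial_ig)\circ\tau_{-i}.$$
To interpret $D$, take a stationary coupling $(\omega,\omega')$ of two laws $\mu$ and $\nu$. Taylor's formula gives
$$\nu(g)-\mu(g)=\mathbb E[Dg(\omega)(\omega_0'-\omega_0)]+O\big(\mathbb E(\omega_0'-\omega_0)^2\big).$$
So $D$ is the gradient for the quadratic version of Ornstein's distance [Gray, Neuhoff and Shields (1975)].

Cylinder functions that agree $Q$-almost everywhere can have different gradients, so the form must be relaxed, as in Simon (1978). Let $\mathcal G$ be the closure of $\{(F,DF)\}$ in $L^2(Q)\times L^2(\pi)$, and put
$$\mathcal E(F)=\min\left\{\frac12\int\Gamma_\mu(G)\,Q(d\mu):(F,G)\in\mathcal G\right\},\tag{1.2}$$
with $\min\emptyset=\infty$. Lemma 2.1 shows that $\Gamma_\mu$ is uniformly equivalent to $\|\cdot\|_\mu^2$. Hence $\mathcal E$ is a closed, densely defined quadratic form on $L^2(Q)$. Let $(T_t)$ be its semigroup.

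**THEOREM 1.1.** *Suppose that $\pi$ is stationary and satisfies* (A).

(i) *If $f_n\in L^2(\pi_n)$ converges in $L^2(\pi)$ to $F\in L^2(Q)$, and $k_n/n^2\to t>0$, then $P_n^{k_n}f_n\to T_tF$ in $L^2(\pi)$.*

(ii) *$(T_t)$ is the semigroup of a stationary reversible Markov process $(\mu_t)$ on the space of phases. For all $g_1,\dots,g_k\in\mathcal D$,*
$$\Big(\bar g_{j,n}\big(\mathbf X^n_{[n^2t]}\big)\Big)_{j\le k}\ \Rightarrow\ \big(\mu_t(g_j)\big)_{j\le k}$$
*in the Skorokhod topology, and the limit has continuous paths.*

Suppose that $\pi$ is exchangeable. The phases are then i.i.d. laws with marginal density $f$, and $Q$ is the de Finetti measure. We show in Section 3 that $\mathcal E$ is the relaxation of
$$\frac{l^2}2\int\left[a\int|\nabla_WF|^2f\,dx-\frac{a-b}{I(f)}\Big(\int\nabla_WF\;f'\,dx\Big)^2\right]Q(df),\tag{1.3}$$
where $\nabla_W$ is the Wasserstein gradient. We also show that, for Gaussian sequences with a random spectral density, the limit can be an infinite-dimensional diffusion of that density. If there are only finitely many phases, the limit is constant.

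The theorem has two consequences for the use of the algorithm. The first concerns complexity.

**COROLLARY 1.2.** *Suppose that $\pi$ is stationary, satisfies* (A) *and is not ergodic.*

(i) $\limsup_n n^2\operatorname{gap}(P_n)\le\operatorname{gap}(\mathcal E)<\infty$.

(ii) *Let $\rho\in L^2(Q)$ be a probability density, and start the chain from the marginal of $\rho\,\pi$. After $[n^2t]$ steps, its total variation distance from $\pi_n$ tends to $\frac12\|T_t\rho-1\|_{L^1(Q)}$.*

(iii) *Suppose also that $\operatorname{gap}(\mathcal E)>0$, and that $\operatorname{Var}_\mu g\le K\mu(|\nabla g|^2)$ for all $g\in\mathcal D$ and almost every $\mu$. Then there are $c,C>0$ such that, for all $n$, $k$ and all probability densities $\rho_n$ with respect to $\pi_n$,*
$$\|(\rho_n\pi_n)P_n^k-\pi_n\|_{TV}\le C\|\rho_n\|_{L^2(\pi_n)}\big(e^{-ck/n^2}+ne^{-n/2}\big).$$

The second concerns tuning. Let $r_1\approx1.85$ maximize $r^2b(r)$, and let $r_2\approx2.38$ maximize $r^2a(r)$. Then $a(r_1)\approx0.355$ and $a(r_2)\approx0.234$.

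**COROLLARY 1.3.** *Under the assumptions of Theorem* 1.1, *the acceptance rate given the phase converges in probability to $a(l\sqrt{I(\mu)})$. For each $G\ne0$, the speed $\Gamma_\mu(G)$ increases with $l$ while this rate exceeds $a(r_1)$, and decreases once the rate is below $a(r_2)$. If $I(\mu)$ is constant, then $\mathcal E(F)$ is nondecreasing and nonincreasing on these two ranges, for every $F$.*

Both endpoints occur in Section 3. Essentially the value 0.355 was found by Jourdain, Lelièvre and Miasojedow (2014) for the second moment of a Gaussian target on the time scale $n$. Shkeir and Grafke (2026) also note that an observable can remain coupled to the acceptance decision.

Our proof uses convergence of Dirichlet forms in the sense of Mosco (1994). Zanella, Bédard and Kendall (2017) introduced this method to optimal scaling, for product targets. Diffusions on Wasserstein space go back to von Renesse and Sturm (2009), and a particle approximation was studied by Andres and von Renesse (2010). The triangle argument in Lemma 2.5 is in the spirit of the closed-form step in the nongradient method of Varadhan (1993).

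## 2. Proof of Theorem 1.1.

Throughout, $\omega\sim\pi$, $X$ is its restriction to $\Lambda_n$, and $Z$ is an independent standard normal vector. We write $U=U_n$ and $W_n=U(X+\sigma Z)-U(X)$. Unmarked norms of random variables are those of $L^2$, and $\mathbb E_Z$ integrates over $Z$ alone. Constants $C$ do not depend on $n$. The Dirichlet form of the chain is
$$\mathcal E_n(u)=\mathbb E[u\,(1-P_n)u]=\tfrac12\mathbb E\big[\alpha(W_n)(u(X+\sigma Z)-u(X))^2\big].$$
We prove matching upper and lower bounds for $n^2\mathcal E_n$. The lower bound is the main difficulty, because it concerns arbitrary bounded functions of $n$ variables.

For $\xi\in\mathcal D$, let $\Xi(x)\in\mathbb R^{\Lambda_n}$ have $i$th entry $\xi\circ\tau_i$ when this involves only coordinates in $\Lambda_n$, and $0$ otherwise. There are $o(n)$ exceptional sites.

**LEMMA 2.1.** (a) $\mathbb E\exp(|\nabla U(X)|^2/4L)\le2^{n/2}$.

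(b) *The score $s$ exists, and $n^{-1}\sum_{i\in\Lambda_n}\|\partial_iU-s\circ\tau_i\|^2\to0$. Consequently, for $\xi,\xi'\in\mathcal D$, in $L^1$,*
$$\frac{\Xi\cdot\Xi'}n\to\langle\xi,\xi'\rangle_\mu,\qquad\frac{\Xi\cdot\nabla U}n\to\langle\xi,s\rangle_\mu,\qquad\frac{|\nabla U|^2}n\to I.$$

(c) *Almost surely, $\mu(\partial_0\xi)=\langle\xi,s\rangle_\mu$ for $\xi\in\mathcal D$, and $0<I\le8L$.*

PROOF. By (A), $U_\Lambda$ is locally Lipschitz, and for almost every $x$ and all $h$,
$$U_\Lambda(x-h)\le U_\Lambda(x)-h\cdot\nabla U_\Lambda(x)+L|h|^2/2 .$$
Exponentiating and integrating in $x$ gives $\mathbb Ee^{h\cdot\nabla U_\Lambda}\le e^{L|h|^2/2}$. Averaging over $h$ with independent $N(0,1/2L)$ entries proves (a).

The same bound gives $\|\partial_0U_\Lambda\|^2\le L$. Integration by parts gives $\mathbb E\,\partial_0\xi=\mathbb E[\xi\,\partial_0U_\Lambda]$ whenever $0\in\Lambda$ and $\xi$ depends only on $\Lambda$. So $\partial_0U_\Lambda$ is an $L^2$-bounded martingale in $\Lambda$, with a limit $s$. By stationarity, $\partial_iU=(\partial_0U_{\Lambda_n-i})\circ\tau_i$. For all but $o(n)$ sites $i$, the set $\Lambda_n-i$ contains any given finite set. This and the mean ergodic theorem prove (b).

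Since $0\notin\Lambda_n$, we have $\mathbb E[(\partial_0\xi-\xi s)\bar g_n]=0$ for $g\in\mathcal D$. Let $n\to\infty$. The functions $\mu(g)$ are dense in $L^2(Q)$, so the identity in (c) follows. Taking $\xi=\tanh\omega_0$ shows that $I>0$. By (a), $\mathbb P(|\nabla U|^2>8Ln)\le e^{-n}$, so $I\le 8L$. $\square$

In particular, $a$ and $b$ are bounded below uniformly in $\mu$.

For $\xi\in\mathcal D$, define the antisymmetric line integral
$$V(x,y)=\int_0^1(y-x)\cdot\Xi(x+t(y-x))\,dt .$$

**LEMMA 2.2.** *Let $(Z,Z')$ be independent of $\omega$, with i.i.d. jointly normal coordinate pairs, and with $Z$ and $Z'$ both standard. Up to terms that tend to zero in probability,*
$$V(X,X+\sigma Z)=\sigma Z\cdot\Xi(X)+\tfrac12l^2\langle\xi,s\rangle_\mu,\tag{2.1}$$
$$V(X+\sigma Z,X+\sigma Z')=V(X,X+\sigma Z')-V(X,X+\sigma Z),\tag{2.2}$$
$$W_n=\sigma Z\cdot\nabla U(X)+\tfrac12l^2I.\tag{2.3}$$

PROOF. The Jacobian $J$ of $\Xi$ has bounded entries, and boundedly many nonzero entries in each row and column. Taylor's formula gives
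$$V(x+\sigma z,x+\sigma z')=\sigma(z'-z)\cdot\Xi(x)+\frac{\sigma^2}2(z'-z)\cdot J(x)(z'+z)+O\Big(\sigma^3\sum_i(|z_i|^3+|z_i'|^3)\Big).$$
For our Gaussian arguments, the remainder is $O_P(n^{-1/2})$ and the quadratic term has conditional variance $O(1/n)$. Its conditional mean is $0$ when $(z,z')=(Z,Z')$. When $(z,z')=(0,Z)$, the mean is $l^2\operatorname{tr}J/2n$, which tends to $l^2\mu(\partial_0\xi)/2$. With Lemma 2.1(c), this proves (2.1) and (2.2).

The same expansion shows that, uniformly in $t\in[0,1]$,
$$V_t:=V(X,X+t\sigma Z)=t\sigma Z\cdot\Xi(X)+\tfrac12t^2l^2\langle\xi,s\rangle_\mu+o_P(1).$$
Hence $E_K=\{\sup_{t\le1}|V_t|\le K\}$ satisfies $\limsup_n\mathbb P(E_K^c)\le C/K$, uniformly over $\xi$ with $\|\xi-s\|\le1$.

Put $\varepsilon_t=U(X+t\sigma Z)-U(X)-V_t$. Then
$$1\wedge|\varepsilon_1|\le\int_0^1\mathbf 1\{|\varepsilon_t|\le1\}\,\big|\sigma Z\cdot(\nabla U-\Xi)(X+t\sigma Z)\big|\,dt .$$
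On $E_K\cap\{|\varepsilon_t|\le1\}$ we have $e^{-U(X)}\le e^{K+1}e^{-U(X+t\sigma Z)}$. Changing variables from $x$ to $x+t\sigma z$ therefore gives
$$\mathbb E\big[\mathbf 1_{E_K}(1\wedge|\varepsilon_1|)\big]\le e^{K+1}\,l\,\big(n^{-1}\mathbb E|\nabla U(X)-\Xi(X)|^2\big)^{1/2}\to e^{K+1}\,l\,\|s-\xi\| .$$
Let $n\to\infty$, then $\xi\to s$ in $L^2(\pi)$, then $K\to\infty$. Together with (2.1), this proves (2.3). $\square$

Given $\mu$, let $\mathsf N(\cdot)$ be an isonormal process on $L^2(\mu)$, and put
$$\Delta(G)=l\,\mathsf N(G)+\tfrac12l^2\langle G,s\rangle_\mu .$$
By Lemmas 2.1 and 2.2, the line integrals and $W_n$ converge jointly in law, given $\mu$, to the variables $\Delta(\xi)$ and $W=\Delta(s)$.

Here $W\sim N(r^2/2,r^2)$ with $r=l\sqrt I$, and tilting by $e^{-W}$ turns the law of $W$ into that of $-W$. Hence
$$\mathbb E\alpha(W)=2\mathbb P(W<0)=a,\qquad\mathbb E[W^2\alpha(W)]=2\mathbb E[W^2;W<0]=r^2b .$$
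Write $G=G^\perp+cs$ with $G^\perp\perp s$. Then $\Delta(G)=l\,\mathsf N(G^\perp)+cW$, and the two terms are independent. Therefore
$$\mathbb E\big[\alpha(W)\Delta(G)^2\mid\mu\big]=\Gamma_\mu(G).\tag{2.4}$$

**LEMMA 2.3.** *Let $F=\varphi(\mu(g_1),\dots,\mu(g_k))$ and $u_n=\varphi(\bar g_{1,n},\dots,\bar g_{k,n})$. Then $u_n\to F$ in $L^2(\pi)$, and $n^2\mathcal E_n(u_n)\to\frac12\int\Gamma_\mu(DF)\,dQ$.*

PROOF. The gradient of $n\bar g_n$ has norm $O(\sqrt n)$, and its Hessian has bounded operator norm. Hence
$$\sup_x\mathbb E_Z\big|n\big(\bar g_n(x+\sigma Z)-\bar g_n(x)\big)\big|^4\le C.\tag{2.5}$$
Except at $o(n)$ sites, that gradient is the field $\Xi$ built from $\xi=Dg$. The expansion used for (2.1) and the chain rule show that $n(u_n(X+\sigma Z)-u_n(X))$ and $W_n$ converge jointly in law to $\Delta(DF)$ and $W$. Now apply (2.4), using (2.5) for uniform integrability. $\square$

The next observation turns a function of $n$ coordinates into a function of the phase. Let $v$ be bounded and locally Lipschitz on $\mathbb R^{\Lambda_n}$, with $\nabla v\in L^2(\pi_n)$. Stationarity and the Cauchy–Schwarz inequality give
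$$\|Dv\|^2\le n\,\mathbb E|\nabla v|^2,\qquad\mathbb E[\xi\,Dv]=\sum_{i\in\Lambda_n}\mathbb E[(\xi\circ\tau_i)\,\partial_iv].\tag{2.6}$$
By cutting off and mollifying $v$, we see that $(\mu(v),Dv)\in\mathcal G$. No independence is needed here.

To apply this to a measurable $u$, we first smooth it. Let $B(t)=1/(1+e^t)$, so that $|B'|\le B\le\alpha$. With $X=x$ fixed, put
$$\kappa(x)=\mathbb E_ZB(W_n),\qquad v(x)=\kappa(x)^{-1}\,\mathbb E_Z\big[B(W_n)\,u(x+\sigma Z)\big].$$

**LEMMA 2.4.** *We have $\kappa\ge B(Ll^2)/4$. If $|u|\le1$, then $v$ is bounded and locally Lipschitz, and*
$$\|v-u\|^2\le C\mathcal E_n(u),\qquad\mathbb E|\nabla v|^2\le Cn\big(\mathcal E_n(u)+e^{-n}\big).$$

PROOF. By (A), at least one of $U(x\pm\sigma z)-U(x)$ is at most $L\sigma^2|z|^2/2$. Since $\mathbb P(|Z|^2\le2n)\ge1/2$, the bound on $\kappa$ follows.

Written as an integral over $y=x+\sigma z$, the function $v$ is a smooth function of $(x,U(x))$. For almost every $x$ and every vector $h$,
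$$h\cdot\nabla v=\kappa^{-1}\,\mathbb E_Z\left[\big(u(x+\sigma Z)-v(x)\big)\Big(B(W_n)\frac{Z\cdot h}\sigma-B'(W_n)\,h\cdot\nabla U\Big)\right].\tag{2.7}$$
Let $e(x)=\mathbb E_Z[\alpha(W_n)(u(x+\sigma Z)-u(x))^2]$, so that $e\le4$ and $\mathbb Ee=2\mathcal E_n(u)$. Then $|v-u|^2\le Ce$. Since $v(x)$ is the $B$-weighted mean of $u(x+\sigma Z)$, we also have $\mathbb E_Z[B(W_n)(u(x+\sigma Z)-v(x))^2]\le e(x)$.

Applying the Cauchy–Schwarz inequality to (2.7) gives $|\nabla v|^2\le Ce\,(n+|\nabla U|^2)$. By Lemma 2.1(a), the set $\{|\nabla U|^2>8Ln\}$ contributes at most $Cne^{-n}$ to the expectation. $\square$

**LEMMA 2.5.** *Suppose that $|u_n|\le1$ and that $\mathbb E[u_n\mid\mathcal I]\to F$ weakly in $L^2(Q)$ along a subsequence. Along that subsequence,*
$$\liminf n^2\mathcal E_n(u_n)\ge\mathcal E(F).$$

PROOF. Passing to a further subsequence, we may assume that $n^2\mathcal E_n(u_n)$ has a finite limit $\ell$. Let $v_n$ be the smoothing of $u_n$. By Lemma 2.4 and (2.6), $\mu(v_n)\to F$ weakly and $Dv_n$ is bounded in $L^2(\pi)$. So we may assume that $Dv_n\to G$ weakly. The closed subspace $\mathcal G$ is weakly closed, so $(F,G)\in\mathcal G$.

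Let
$$\Gamma^*_\mu(\xi)=\frac1{l^2}\left[\frac{\|\xi\|_\mu^2}a+\Big(\frac1b-\frac1a\Big)\frac{\langle\xi,s\rangle_\mu^2}I\right]$$
be the quadratic form dual to $\Gamma_\mu$. It suffices to prove, for a dense set of $\xi\in L^2(\pi)$, that
$$2\ell\ge2\,\mathbb E[G\xi]-\int\Gamma_\mu^*(\xi)\,dQ,\tag{2.8}$$
because the supremum of the right side is $\int\Gamma_\mu(G)\,dQ\ge2\mathcal E(F)$.

Fix $\xi\in\mathcal D$ with $\mu(\xi)\neq0$ almost surely. Such $\xi$ are dense, since for any $\xi\in\mathcal D$ and all but countably many constants $c$, the function $\xi+c$ qualifies. Lemma 2.1(c) gives $\mu(s)=0$ and $I>0$. So the Gram matrix $M$ of $(\xi,s)$ in $L^2(\mu)$ is almost surely invertible.

*Step 1: a weak limit for the increments.* Put
$$w_n=n\big(u_n(X+\sigma Z)-u_n(X)\big),\qquad p_n=\big(V(X,X+\sigma Z),\,W_n\big).$$
Then $\mathbb E[\alpha(W_n)w_n^2]\to2\ell$.

Let $M_n$ be $1/n$ times the Gram matrix of $\Xi(X)$ and $\nabla U(X)$. By polar decomposition,
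$$\sigma(Z\cdot\Xi,\ Z\cdot\nabla U)=lM_n^{1/2}O_nZ,$$
where $O_n=O_n(X)$ is a $2\times n$ matrix with orthonormal rows. Define
$$\tilde p_n=lM^{1/2}O_nZ+\tfrac12l^2Me_2,\qquad e_2=(0,1)^{\mathsf T}.$$
By Lemmas 2.1 and 2.2, $p_n-\tilde p_n\to0$ in probability. The law of $(\mu,\tilde p_n)$ does not depend on $n$. It is $\lambda=Q(d\mu)\lambda_\mu(dp)$, where $\lambda_\mu$ is the law of $p=(V,W)=(\Delta(\xi),\Delta(s))$.

The conditional expectations of $\sqrt{\alpha(W_n)}\,w_n$ given $(\mu,\tilde p_n)$ form a bounded sequence in $L^2(\lambda)$. Along a subsequence they converge weakly. Write the limit as $\sqrt{\alpha(W)}\,w(\mu,p)$. Then
$$\int\alpha(W)w^2\,d\lambda\le2\ell.\tag{2.9}$$
Moreover, if $k\in L^2(\lambda)$ and $\|k_n-k(\mu,\tilde p_n)\|\to0$, then
$$\mathbb E\big[\sqrt{\alpha(W_n)}\,w_nk_n\big]\to\int\sqrt{\alpha(W)}\,w\,k\,d\lambda.\tag{2.10}$$

*Step 2: $w$ is linear in $p$.* Let $Z'=Z/2+\sqrt3Z''/2$, with $Z''$ a further independent standard normal vector. Define $W_n'$, $p_n'$ and $\tilde p_n'$ using $Z'$ in place of $Z$. Weight the law of the triangle
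$$(x_0,x_1,x_2)=(X,\ X+\sigma Z,\ X+\sigma Z')$$
by $\alpha(W_n\vee W_n')$. The resulting measure has density proportional to
$$\min_je^{-U(x_j)}\,\exp\Big(-\frac1{3\sigma^2}\sum_{i<j}|x_i-x_j|^2\Big).$$
It is therefore invariant under permutations of the vertices.

Put $w_{ij}=n(u_n(x_j)-u_n(x_i))$ and $p_{ij}=(V(x_i,x_j),\,U(x_j)-U(x_i))$. Take $\psi\in C_c(\mathbb R^2\times\mathbb R^2)$ and a cylinder function $\chi$. Let $\chi_n$ be the corresponding function of empirical averages. Integrate the identity
$$(w_{01}-w_{02}+w_{12})\,\chi_n(x_0)\,\psi(p_{01},p_{02})=0$$
against the triangle measure, and relabel the vertices so that each term contains $w_{01}$. This gives, exactly,
$$\mathbb E\Big[\alpha(W_n\vee W_n')\,w_n\big\{\chi_n(x_0)\psi(p_{01},p_{02})-\chi_n(x_0)\psi(p_{02},p_{01})+\chi_n(x_2)\psi(p_{20},p_{21})\big\}\Big]=0.$$

We have $p_{20}=-p_n'$, and $p_{21}=p_n-p_n'+o_P(1)$ by (2.2). By (2.5), both $\chi_n(x_0)$ and $\chi_n(x_2)$ tend to $\chi(\mu)$ in probability. Also $\alpha(W_n\vee W_n')/\sqrt{\alpha(W_n)}\le1$. Finally, the conditional law of $\tilde p_n'$ given $(\omega,Z)$ depends only on $(\mu,\tilde p_n)$. We may therefore integrate out $Z''$ and apply (2.10), obtaining
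$$\int\chi(\mu)\,w(\mu,p)\big\{\psi(p,p')-\psi(p',p)+\psi(-p',p-p')\big\}\,\varrho_\mu(p,p')\,dp\,dp'\,Q(d\mu)=0.\tag{2.11}$$

Here $\varrho_\mu$ is $\alpha(W\vee W')$ times the Gaussian density of $(\tilde p_n,\tilde p_n')$. With $|p|_*^2=p^{\mathsf T}(l^2M)^{-1}p$, it is proportional to
$$\exp\Big(-\frac{|p|_*^2+|p'|_*^2+|p-p'|_*^2}3+\frac{W+W'}3-\max(0,W,W')\Big).$$
This function is positive. It is invariant under the volume-preserving maps $(p,p')\mapsto(p',p)$ and $(p,p')\mapsto(-p',p-p')$.

Change variables in the last two terms of (2.11). Since $\chi$ and $\psi$ are arbitrary, for almost every $\mu$ we obtain
$$w(\mu,p')=w(\mu,p)+w(\mu,p'-p)\qquad\text{for almost every }(p,p').$$
By (2.9), $w(\mu,\cdot)$ is locally integrable. Differentiating $w(p+q)=w(p)+w(q)$ in $p$ and in $q$, as distributions, shows that $w$ is affine. The equation then forces it to be linear. So $w(\mu,p)=\beta(\mu)\cdot p$ for some $\beta(\mu)\in\mathbb R^2$.

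Put $\eta=\beta_1\xi+\beta_2s$, so that $w=\Delta(\eta)$. By (2.4) and (2.9),
$$2\ell\ge\int\Gamma_\mu(\eta)\,dQ\ge\int\big(2\langle\eta,\xi\rangle_\mu-\Gamma^*_\mu(\xi)\big)\,dQ.\tag{2.12}$$

*Step 3: identification of the slope.* It remains to prove that $\int\langle\eta,\xi\rangle_\mu\,dQ=\mathbb E[G\xi]$. We have $\mathbb E|\nabla v_n|^2=O(1/n)$, so the $o(n)$ exceptional sites are negligible in (2.6). Thus $\mathbb E[G\xi]=\lim\mathbb E[\Xi\cdot\nabla v_n]$.

Taking $h=\Xi$ in (2.7) gives
$$\mathbb E[\Xi\cdot\nabla v_n]=\mathbb E\Big[\frac{w_nq_n}\kappa\Big]-\mathbb E\Big[\frac{n(v_n-u_n)\,\mathbb E_Zq_n}\kappa\Big],\tag{2.13}$$
where
$$q_n=B(W_n)\frac{\sigma Z\cdot\Xi}{l^2}-B'(W_n)\frac{\Xi\cdot\nabla U}n .$$
By Lemmas 2.1 and 2.2, $q_n-q(\mu,\tilde p_n)\to0$ and $\kappa(X)\to\bar\kappa(\mu)$ in probability, where
$$q=B(W)\,\frac{V-\frac12l^2\langle\xi,s\rangle_\mu}{l^2}-B'(W)\langle\xi,s\rangle_\mu,\qquad\bar\kappa=\int B(W)\,d\lambda_\mu .$$
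By Lemma 2.1(a), $q_n/\sqrt{\alpha(W_n)}$ is bounded in $L^4$. Hence (2.10) applies with $k_n=q_n/(\kappa\sqrt{\alpha(W_n)})$.

Gaussian integration by parts gives
$$\int q\,d\lambda_\mu=0,\qquad\int q\,(\beta\cdot p)\,d\lambda_\mu=\bar\kappa\,(M\beta)_1=\bar\kappa\,\langle\eta,\xi\rangle_\mu .$$
The first identity shows that $\mathbb E_Zq_n\to0$ in $L^2$. Since $n(v_n-u_n)$ is bounded in $L^2$, the last term of (2.13) vanishes in the limit. By the second identity, the other term tends to $\int\langle\eta,\xi\rangle_\mu\,dQ$. With (2.12), this proves (2.8). $\square$

**PROOF OF THEOREM 1.1.** Let $R_n=(1+n^2(1-P_n))^{-1}$, and let $R$ be the corresponding resolvent of $\mathcal E$. First take $|F|\le1$ and $f_n=\mathbb E[F\mid X]$. Then $f_n\to F$ in $L^2(\pi)$, because the limits of the $\bar g_n$ are dense in $L^2(Q)$.

The function $u_n=R_nf_n$ satisfies $|u_n|\le1$ and minimizes
$$J_n(u)=n^2\mathcal E_n(u)+\|u\|^2-2\mathbb E[f_nu].$$
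Likewise, $RF$ is the unique minimizer of $J(u)=\mathcal E(u)+\|u\|^2-2\mathbb E[Fu]$ on $L^2(Q)$. Lemma 2.3 and the definition of $\mathcal G$ give $\limsup J_n(u_n)\le J(RF)$.

Put $\bar u_n=\mathbb E[u_n\mid\mathcal I]$, and suppose that $\bar u_n\to\bar u$ weakly along a subsequence. Along it, Lemma 2.5 gives
$$J_n(u_n)\ge J(\bar u)+\|\bar u_n-\bar u\|^2+\|u_n-\bar u_n\|^2-o(1).$$
It follows that $\bar u=RF$ and that $u_n\to RF$ in $L^2(\pi)$. The resolvents are contractions, so $R_nf_n\to RF$ whenever $f_n\to F\in L^2(Q)$. By iteration and the Weierstrass theorem, $\psi(R_n)f_n\to\psi(R)F$ for every $\psi\in C[0,1]$.

The operator $P_n$ is nonnegative [cf. Baxendale (2005)], since the Gaussian kernel and $e^{-U(x)}\wedge e^{-U(y)}$ are both positive semidefinite. Also $(1-y/n^2)^{k_n}-e^{-ty}\to0$ uniformly for $y\in[0,n^2]$. The spectral theorem now proves (i).

By (i), $T_t$ preserves positivity and constants. It therefore defines a stationary reversible Markov process. Applying (i) repeatedly to bounded cylinder functions gives convergence of the finite-dimensional distributions in (ii).

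For tightness we use the decomposition of Lyons and Zheng (1988). Put $f=\bar g_n$, $h=P_nf-f$ and $d_j=f(\mathbf X^n_{j+1})-f(\mathbf X^n_j)$. Then
$$2\sum_{j<k}d_j=\sum_{j<k}\big(d_j-h(\mathbf X_j^n)\big)+\sum_{j<k}\big(d_j+h(\mathbf X^n_{j+1})\big)+h(\mathbf X^n_0)-h(\mathbf X_k^n).$$
The first sum on the right is a martingale. By reversibility, the second is a martingale in reversed time. By (2.5), every summand, and $h$ itself, has $L^4$ norm at most $C/n$. Burkholder's inequality gives
$$\mathbb E|f(\mathbf X_k^n)-f(\mathbf X_0^n)|^4\le Ck^2/n^4 .$$
By Kolmogorov's criterion, the linearly interpolated processes are tight in the space of continuous paths. The largest jump on a bounded time interval tends to zero by the same estimate. This proves (ii). $\square$

**PROOF OF COROLLARY 1.2.** Part (i) follows from Lemma 2.3 and the variational formula for the gap. The gap of $\mathcal E$ is finite because some $\mu(g)$ is nonconstant. Part (ii) follows from Theorem 1.1(i) and reversibility, with $f_n=\mathbb E[\rho\mid X]$.

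For (iii), let $|u|\le1$ and let $v$ be its smoothing. Conditioning on the phase and using (2.6),
$$\operatorname{Var}v\le K\,\mathbb E|\nabla v|^2+\frac{\mathcal E(\mu(v))}{\operatorname{gap}(\mathcal E)}\le Cn\,\mathbb E|\nabla v|^2 .$$
Lemma 2.4 then gives $\operatorname{Var}u\le Cn^2(\mathcal E_n(u)+e^{-n})$. Since $0\le P_n\le1$, we have $\operatorname{Var}P_nu\le\operatorname{Var}u-\mathcal E_n(u)$. Iterating,
$$\operatorname{Var}P_n^ku\le e^{-k/Cn^2}+Cn^2e^{-n}.$$
The Cauchy–Schwarz inequality completes the proof. $\square$

**PROOF OF COROLLARY 1.3.** The acceptance rate follows from (2.3). By Prékopa's theorem, $a$ and $b$ are log-concave. Hence $r^2a(r)$ and $r^2b(r)$ increase strictly up to their unique maxima and decrease strictly afterwards. The maximizer $r_1$ solves $(2+r^2)\Phi(-r/2)=2r\Phi'(r/2)$. Now $\Gamma_\mu(G)$ is a nonnegative combination of these two functions at $r=l\sqrt I$. Its coefficients do not depend on $l$, and neither does $\mathcal G$. $\square$

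## 3. Examples and extensions.

If $Q$ has finite support, every function of the phase is represented by a cylinder function that is locally constant near that support. Then $\mathcal E=0$, and the phase is still frozen on the time scale $n^2$. We now compute $\mathcal E$ in three settings where the phases can form a continuum.

The first two use the following remark. Suppose that $\Pi$ acts on each $L^2(\mu)$ as an orthogonal projection fixing $s$. Then $\Gamma_\mu(\Pi G)\le\Gamma_\mu(G)$. If a closed subspace $\mathcal G'\subset\mathcal G$ contains $(F,\Pi DF)$ for every cylinder function $F$, we may therefore replace $\mathcal G$ by $\mathcal G'$ in (1.2).

**1. Exchangeable targets.** For $F(f)=\varphi(\int g_1f,\dots,\int g_kf)$, with $g_j\in\mathcal D$ functions of one variable, put $\nabla_WF=\sum_j\partial_j\varphi\;g_j'$.

**PROPOSITION 3.1.** *If $\pi$ is exchangeable and satisfies* (A), *then $\mathcal E$ is the relaxation of* (1.3) *over these functions $F$.*

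PROOF. Apply Lemma 2.1(c) to products of a function of $\omega_0$ and a function of other coordinates. This shows that, under $\mu$, the score depends only on $\omega_0$ and equals $-f'(\omega_0)/f(\omega_0)$.

Let $\Pi G=\mu(G\mid\omega_0)$. If $g$ is a finite sum of products of one-site functions, then $\mu(g)$ is a polynomial in one-site averages, and its Wasserstein gradient is $\Pi Dg$. Such sums approximate any $g\in\mathcal D$, together with its first derivatives, in $L^2(\pi)$. The remark above applies. $\square$

Suppose that the phases have finite second moments. Fornasier, Savaré and Sodini (2023) identified the relaxation of $\iint|\nabla_WF|^2f\,dx\,dQ$ with the Cheeger energy of $Q$ on Wasserstein space. Our form is bounded above and below by constant multiples of that energy. So the de Finetti parameter moves on the time scale $n^2$ exactly when that energy is not identically zero.

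**2. Gaussian sequences with a random spectrum.** Take $d=1$ and $0<c_-<c_+$. Let $\mathcal A$ be the set of even continuous functions $\vartheta$ on the circle with $c_-<\vartheta<c_+$. Let $\mu_\vartheta$ be the centered stationary Gaussian law with covariances
$$c_k(\vartheta)=\int\cos(kt)\,\vartheta(t)^2\,\frac{dt}{2\pi}.$$
These laws are ergodic, and any mixture of them satisfies (A) with $L=c_-^{-2}$. In the next statement, norms, inner products and gradients in $\vartheta$ refer to $L^2(dt/2\pi)$.

**PROPOSITION 3.2.** *For any law $Q$ on $\mathcal A$, we have $I=\|1/\vartheta\|^2$, and $\mathcal E$ is the relaxation of*
$$\frac{l^2}2\int\left[a\|\nabla F\|^2-(a-b)\frac{\langle\nabla F,1/\vartheta\rangle^2}{\|1/\vartheta\|^2}\right]Q(d\vartheta)\tag{3.1}$$
*over $C^1$ functions $F$ of finitely many covariances. Suppose that $Q$ is a Gaussian measure of full support on the even continuous functions, conditioned on $\mathcal A$. Then* (3.1) *is closable, and $\mathcal E$ is its closure.*

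PROOF. Let $\Pi$ be the projection onto the closed linear span of the coordinates. The map $\omega_k\mapsto e^{ikt}\vartheta(t)$ is an isometry on this span. Gaussian integration by parts shows that $s$ lies in the span and is sent to $1/\vartheta$. Also $D(\omega_0\omega_k)=\omega_k+\omega_{-k}$ is sent to $\nabla c_k$. By truncating $\omega_0\omega_k$ and using the chain rule, we see that $C^1$ functions of finitely many covariances, with these gradients, give elements of $\mathcal G$.

For $g\in\mathcal D$, the mean $\mu_\vartheta(g)$ is a smooth function of finitely many covariances. Its differential is $\frac12\sum_{i,j}\mu(\partial_i\partial_jg)\,dc_{j-i}$. The corresponding gradient is $\sum_{i,j}\mu(\partial_i\partial_jg)\,\omega_{j-i}$, which equals $\Pi Dg$. The remark above proves the first assertion.

For the second we use the standard argument of Albeverio and Röckner (1990). Suppose that $F_k\to0$ and $\nabla F_k\to Y$ in $L^2(Q)$. Along lines in a Cameron–Martin direction $h$, the measure $Q$ has positive continuous conditional densities on open intervals. Hence $\langle Y,h\rangle=0$ almost surely. Such $h$ are dense among the even functions, so $Y=0$. $\square$

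In this last case the square root of the spectral density performs an infinite-dimensional diffusion. Its driving noise is white in frequency, except that the variance is reduced by the factor $b/a$ in the direction $1/\vartheta$.

**3. Finitely many parameters.** Let $\mathcal T_\mu$ be the closure of $\{Dg:g\in\mathcal D\}$ in $L^2(\mu)$. Suppose that the phases are $\mu_\theta$, where $\theta$ has a positive continuous density $\nu$ on an open set $\Theta\subset\mathbb R^k$. Assume the following.

(P1) For $g\in\mathcal D$, the map $\theta\mapsto\mu_\theta(g)$ is $C^1$, and $\partial_j\mu_\theta(g)=\langle\eta_j,Dg\rangle_{\mu_\theta}$. The velocities $\eta_j\in\mathcal T_{\mu_\theta}$ are jointly measurable and have locally bounded norms.

(P2) For some $g_1,\dots,g_k\in\mathcal D$, the map $m(\theta)=(\mu_\theta(g_j))_{j\le k}$ is a diffeomorphism onto its image.

**PROPOSITION 3.3.** *Under* (A), (P1) *and* (P2), *the domain of $\mathcal E$ contains $C_c^1(\Theta)$ and is contained in $H^1_{\rm loc}(\Theta)$. On this domain, $\mathcal E(F)=\frac12\int\nabla F^{\mathsf T}\mathbf g^{-1}\nabla F\,\nu\,d\theta$, where*
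$$\mathbf g_{ij}=\frac1{l^2}\left[\frac{\langle\eta_i,\eta_j\rangle_\mu}a+\Big(\frac1b-\frac1a\Big)\frac{\langle\eta_i,s\rangle_\mu\langle\eta_j,s\rangle_\mu}I\right].\tag{3.2}$$

PROOF. By (P2), the $\eta_j$ are linearly independent, and functions in $C_c^1(\Theta)$ are cylinder functions. The identity $\partial_jF=\langle\eta_j,G\rangle_\mu$ holds for cylinder pairs, and so holds weakly for every $(F,G)\in\mathcal G$. Also $G\in\mathcal T_\mu$ almost surely. By Lemma 2.1(b), $DU_n/n\to s$ in $L^2(\pi)$. Truncating $U_n$ and using (2.6), we get $s\in\mathcal T_\mu$ almost surely.

Let $G$ attain the minimum in (1.2). Fix $g\in\mathcal D$ and write $\mu_\theta(g)=\varphi(m(\theta))$. For $\chi\in C_c^\infty(m(\Theta))$, the cylinder function $\chi(m)(\mu(g)-\varphi(m))$ vanishes $Q$-almost everywhere. Its gradient there is $\chi(m)(Dg-\sum_j\partial_j\varphi\,Dg_j)$. By minimality, and since $\chi$ is arbitrary, the bilinear form of $\Gamma_\mu$ satisfies
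$$\Gamma_\mu(G,Dg)=\sum_j\partial_j\varphi\;\Gamma_\mu(G,Dg_j)\qquad\text{almost surely}.$$

The vector $\nabla\varphi$ is a linear function of $(\langle\eta_i,Dg\rangle_\mu)_i$, with coefficients that do not depend on $g$. Letting $g$ run through a countable dense family, we find $c=c(\theta)\in\mathbb R^k$ such that $\Gamma_\mu(G,\cdot)=\langle\sum_ic_i\eta_i,\cdot\rangle_\mu$ on $\mathcal T_\mu$. Since $G$, $s$ and the $\eta_i$ all lie in $\mathcal T_\mu$, the identity holds on all of $L^2(\mu)$. The matrix of $\Gamma_\mu^*$ on the $\eta_i$ is $\mathbf g$. Therefore $\nabla F=\mathbf gc$ and $\Gamma_\mu(G)=c^{\mathsf T}\mathbf gc$. $\square$

For i.i.d. phases, $\langle\eta_i,\eta_j\rangle_\mu$ is the Wasserstein information matrix of Li and Zhao (2023). When differentiation under the integral is justified, $\langle\eta_i,s\rangle_\mu$ is the derivative of the entropy. The second term in (3.2) is thus an extra cost for changing entropy.

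For a location mixture, $\eta=1$ and $\mathbf g^{-1}=l^2a$. The optimal acceptance rate is 0.234.

For a scale mixture $f_\theta=\theta^{-1}f(\cdot/\theta)$, with $\theta$ bounded away from zero and $\int x^2f<\infty$, we have $\eta=\omega_0/\theta$. This gives
$$\mathbf g=\frac1{l^2I(f)}\left[\frac{\gamma-1}a+\frac1b\right],\qquad\gamma=I(f)\int x^2f\,dx\ge1 .$$
In each phase the optimal rate is 0.355 when $f$ is a centered Gaussian, and it tends to 0.234 as $\gamma\to\infty$.

Three limitations remain. First, the constant in (A) is common to all phases. This excludes, for example, the Student targets treated by Kamatani (2020), whose scale is not bounded below. Second, Theorem 1.1 follows only the shift-invariant variables. For exchangeable sequences these generate the tail $\sigma$-algebra, but a general stationary field can have other tail variables. Third, we do not prove that $n^2\operatorname{gap}(P_n)$ converges to $\operatorname{gap}(\mathcal E)$.
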